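# A Short Proof of the Limit Theory for Rationality Tests of Central Tendency Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimitriadis, Patton and Schmidt test whether a point forecast is a rational mean, median or mode, or is rational for a combination of the three. We derive the limit theory of these tests from one lemma, a law of large numbers for squared identification functions. The lemma follows from Chebyshev's inequality once a shrinking bandwidth is exchanged for a fixed one. The theorem for the mode is obtained under its original assumptions. The theorem for combinations, as printed, omits a remainder term. We prove it under its original assumptions with this term retained, and we show by example that the term cannot always be dropped.

**J.E.L. Codes:** C12, C14, C53

## 1 Introduction

A survey respondent who is asked for one number may report the mean, the median or the mode of her beliefs. Dimitriadis, Patton and Schmidt (2019), henceforth DPS, develop rationality tests that allow for each possibility. The tests rest on two central limit theorems: Theorem 2.6 for the mode, and Theorem 3.4 for combinations of the three measures. Theorems 2.7 and 3.5 supply the covariance estimators. (Our numbering follows the revision of DPS that assumes mixing rather than stationarity.)

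The difficulty is that the identification function for the mode involves a shrinking bandwidth, so that its moments of order above two diverge. DPS center the moment functions and compute their variances term by term, first for the mode and then for combinations. Their argument takes seven technical lemmas. It draws on a martingale central limit theorem, a law of large numbers for mixing sequences, and the inequality of von Bahr and Esseen (1965).

We obtain all four results from one observation. Given the forecaster's information, the expected *square* of the moment function hardly depends on the bandwidth. In the covariance between two such squares, the later one may therefore be evaluated at a fixed bandwidth, where it is bounded after a truncation. Chebyshev's inequality then gives a law of large numbers for the squares. This is the consistency of the covariance estimator, and it is also the main hypothesis of the martingale central limit theorem. The mixing law of large numbers, the von Bahr–Esseen inequality and the variance calculations for centered terms are no longer needed. The argument also avoids applying a law of large numbers to the conditional densities, which DPS do although these densities are not assumed to be mixing.

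One qualification is necessary. Theorem 3.4 of DPS is false as printed, because its proof discards two terms that its assumptions do not make negligible. Section 3 gives a counterexample for each. We prove the theorem with these terms retained, which yields the printed conclusion whenever they vanish.

Our proof builds on earlier work. The martingale decomposition and the bias calculation are those of DPS, who draw on the kernel methods for the mode of Eddy (1980), Kemp and Santos Silva (2012) and Kemp et al. (2020). The central limit theorem is due to McLeish (1974). Trading smoothness of a density against a mixing coefficient is an idea we know from Bosq (1998, Chapter 1), and our exchange of bandwidths is a conditional form of it. The familiar variance bound that separates short from long lags (e.g., Bladt et al., 2025, Appendix D) asks for faster mixing than DPS assume.

Section 2 treats the mode, Section 3 treats combinations, and Section 4 concludes. The supplement contains the proofs.

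## 2 Evaluating Mode Forecasts

### 2.1 Forecasts and Identification Functions

Let $(\mathcal F_t)$ be the forecaster's filtration and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The forecast $X_t$ and the instruments $\mathbf h_t\in\mathbb R^k$ are $\mathcal F_t$-measurable. The error $\varepsilon_t=X_t-Y_{t+1}$ is $\mathcal F_{t+1}$-measurable. The identification functions for the mean and the median are $\varepsilon_t$ and $\operatorname{sgn}\varepsilon_t$. For the mode, DPS use $m_{\delta_T}(\varepsilon_t)$, where $K$ is a kernel, $\delta_T$ is a bandwidth, and
$$
m_\eta(e)=-\eta^{-1/2}K'(e/\eta).
$$
Thus $\mathbf h_t m_{\delta_T}(\varepsilon_t)$ is their $\delta_T^{3/2}\psi(Y_{t+1},X_t,\mathbf h_t,\delta_T)$. We put $\kappa=\int K'(u)^2du$. Sums and maxima run over $1\le t\le T$, and limits are for $T\to\infty$, unless indicated.

### 2.2 Limit Theory for the Mode

The following is Assumption 2.5 of DPS. As in their proofs, bounds are understood to be nonrandom, two-sided and uniform in $t$.

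**Assumption 2.1.**

- **(A1)** $(\varepsilon_t,\mathbf h_t)$ is $\alpha$-mixing of size $-r/(r-1)$ for some $r>1$.
- **(A2)** $\sup_t\mathbb E\|\mathbf h_t\|^{2r+\nu}<\infty$ for some $\nu>0$.
- **(A3)** Each $\mathbb E[\mathbf h_t\mathbf h_t^\top]$ is nonsingular.
- **(A4)** $\kappa T^{-1}\sum\mathbb E[f_t(0)\mathbf h_t\mathbf h_t^\top]$ converges to a positive definite matrix $\Omega$, with $f_t$ as in (A5).
- **(A5)** Given $\mathcal F_t$, the error $\varepsilon_t$ has a density $f_t\in C^3$. The density and its first three derivatives are bounded by a constant $c$.
- **(A6)** $K\ge0$ is $C^1$, and $K$ and $K'$ are bounded. Moreover $\int K=1$ and $\int uK=0$, and $\int u^2K$, $\int|K'|$ and $\int uK'$ are finite.
- **(A7)** $\delta_T>0$ is deterministic, $T\delta_T\to\infty$ and $T\delta_T^7\to0$.

From (A1) we use only that $\sum_j\alpha(j)<\infty$, and from (A2) only that the $\|\mathbf h_t\|^2$ are uniformly integrable. Define
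$$
Z_T=T^{-1/2}\sum\mathbf h_tm_{\delta_T}(\varepsilon_t),\qquad
\widehat\Omega_T=T^{-1}\sum\mathbf h_t\mathbf h_t^\top m_{\delta_T}(\varepsilon_t)^2 .
$$

**Theorem 2.2.** *Under Assumption 2.1, $\widehat\Omega_T\xrightarrow{P}\Omega$ and*
$$
Z_T-(T\delta_T^3)^{1/2}\,T^{-1}\sum f_t'(0)\mathbf h_t\xrightarrow{d}\mathcal N(0,\Omega).
$$
*In particular, if $X_t=\operatorname{Mode}(Y_{t+1}\mid\mathcal F_t)$ a.s. for all $t$, then $Z_T\xrightarrow{d}\mathcal N(0,\Omega)$ and $Z_T^\top\widehat\Omega_T^{-1}Z_T\xrightarrow{d}\chi_k^2$.*

This contains Theorems 2.6 and 2.7 and Corollary 2.8 of DPS.

## 3 Evaluating Combinations of the Mean, Median and Mode

For $\theta$ in the unit simplex $\Theta\subset\mathbb R^3$ and positive weights $w=(w_1,w_2,w_3)$, let
$$
\phi_t(\theta)=\mathbf h_t\big\{\theta_1w_1\varepsilon_t+\theta_2w_2\operatorname{sgn}\varepsilon_t+\theta_3w_3m_{\delta_T}(\varepsilon_t)\big\}.
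$$
We suppress the dependence on $T$. Let $\widehat\phi_t(\theta)$ be the same expression with estimated weights $\widehat w$. Following Stock and Wright (2000), DPS form confidence sets from
$$
S_T(\theta)=T^{-1}\Big(\sum\widehat\phi_t(\theta)\Big)^{\!\top}\widehat\Sigma_T(\theta)^{-1}\Big(\sum\widehat\phi_t(\theta)\Big),\qquad
\widehat\Sigma_T(\theta)=T^{-1}\sum\widehat\phi_t(\theta)\widehat\phi_t(\theta)^\top .
$$
For the hypothesized value $\theta_0$, write $\phi_t=\phi_t(\theta_0)$ and $\widehat\phi_t=\widehat\phi_t(\theta_0)$. Then
$$
\phi_t=\mathbf h_t\{g(\varepsilon_t)+b\,m_{\delta_T}(\varepsilon_t)\},\tag{3.1}
$$
where $g(e)=\theta_{01}w_1e+\theta_{02}w_2\operatorname{sgn}e$ and $b=\theta_{03}w_3$. Expanding $g^2$ shows that the matrix $\Sigma_T(\theta_0)$ of DPS is
$$
\Sigma_T=T^{-1}\sum\mathbb E\big[\mathbf h_t\mathbf h_t^\top\{g(\varepsilon_t)^2+b^2\kappa f_t(0)\}\big].\tag{3.2}
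$$
The following is their Assumption 3.3.

**Assumption 3.1.** For some $\nu>0$:

- **(A)** $\sup_t\mathbb E[(1+\|\mathbf h_t\|^{2+\nu})|\varepsilon_t|^{2+\nu}]<\infty$.
- **(B)** $\widehat w\xrightarrow{P}w$.
- **(C)** $\Sigma_T$ converges to a positive definite matrix $\Sigma$.
- **(D)** There is an array $u_t=u_{t,T}$ such that
  - (a) $\{\phi_t-u_t,\mathcal F_{t+1}\}$ is a martingale difference array (MDA);
  - (b) $T^{-1}\sum\|u_t\|^2\xrightarrow{P}0$ and $\sum\mathbb E\|T^{-1/2}u_t\|^{2+\nu}\to0$;
  - (c) $T^{-1}\sum u_t\phi_t^\top\xrightarrow{P}0$ and $T^{-1}\sum\mathbb E[u_t\phi_t^\top]\to0$.

Our proof does not use (D)(c). Define the remainder
$$
R_T=T^{-1/2}\sum u_t+T^{-1/2}\sum(\widehat\phi_t-\phi_t).
$$

**Theorem 3.2.** *Under Assumptions 2.1 and 3.1, $\widehat\Sigma_T(\theta_0)\xrightarrow{P}\Sigma$ and*
$$
T^{-1/2}\sum\widehat\phi_t-R_T\xrightarrow{d}\mathcal N(0,\Sigma).
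$$
*In particular, if $R_T\xrightarrow{P}0$, then $T^{-1/2}\sum\widehat\phi_t\xrightarrow{d}\mathcal N(0,\Sigma)$ and $S_T(\theta_0)\xrightarrow{d}\chi^2_k$.*

The first assertion is Theorem 3.5 of DPS. Their Theorem 3.4 and Corollary 3.6 state the last two limits without the condition on $R_T$, and their proof asserts that both parts of $R_T$ vanish by Assumption 3.1. Neither part need do so. In the two examples below, $\mathbf h_t=1$, $\mathcal F_t=\sigma(\varepsilon_s:s<t)$, $w=(1,1,1)$, $K$ is Gaussian and $\delta_T=T^{-1/5}$.

**Example 3.3 (accumulating drift).** Let the $\varepsilon_t$ be i.i.d. $\mathcal N(1,1)$, so that their density $f$ has $f'(0)>0$. Take $\theta_0=(0,0,1)$, $\widehat w=w$ and $u_t=\mathbb E\phi_t$. By (S.1) below, $u_t$ is a constant that tends to zero and $\mathbb E|\phi_t|$ is bounded. Hence Assumptions 2.1 and 3.1 hold. Yet Theorem 2.2 gives $T^{-1/2}\sum\widehat\phi_t=f'(0)T^{1/5}+O_P(1)$, which diverges.

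**Example 3.4 (estimated weights).** Let the $Y_t$ be i.i.d. from a finite Gaussian mixture whose mean and median differ. By the intermediate value theorem there is a constant forecast $X_t=x$ with $\mathbb E[\varepsilon_t+\operatorname{sgn}\varepsilon_t]=0$. Then $\mu=\mathbb E\varepsilon_t\ne0$, since otherwise $x$ would be both the mean and the median. Both assumptions hold with $\theta_0=(\frac12,\frac12,0)$, $u_t=0$ and $\widehat w=(1+T^{-1/2},1,1)$. But $R_T=(2T)^{-1}\sum\varepsilon_t\xrightarrow{P}\mu/2$, so $T^{-1/2}\sum\widehat\phi_t\xrightarrow{d}\mathcal N(\mu/2,\Sigma)$.

The test of overall rationality remains valid once the drift in Example 3.3 is excluded.

**Corollary 3.5.** *Let Assumptions 2.1 and 3.1 hold, and suppose that $T^{-1/2}\sum u_t\xrightarrow{P}0$.*

*(a) If $\widehat w=w$, or if $\theta_0$ is a vertex of $\Theta$, then $R_T\xrightarrow{P}0$.*

*(b) For any consistent $\widehat w$, there are random $\widetilde\theta_T\in\Theta$ with $\widetilde\theta_T\xrightarrow{P}\theta_0$ and $S_T(\widetilde\theta_T)\xrightarrow{d}\chi_k^2$. Hence the test that rejects when $\inf_{\theta\in\Theta} S_T(\theta)$ exceeds a $\chi^2_k$ critical value has asymptotic rejection probability at most its nominal level.*

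The condition on $u_t$ holds in every case in which DPS verify (D). For the mean, the median and their combinations, $u_t=0$. For mode forecasts, $u_t=\mathbb E_t\phi_t$ and the condition follows from (S.2) below.

## 4 Conclusion

The limit theory for the mode and for combinations reduces to one variance bound, equation (S.6) below. The bandwidth conditions have separate roles: $T\delta_T\to\infty$ makes this bound small, and $T\delta_T^7\to0$ removes the bias. For combinations, centering the limit at zero also requires control of the accumulated drift and of the error in the weights.

---

# Supplementary Material

Section S.1 deduces the results from Lemma S.1, which is stated and proved in Section S.2. We use two textbook facts.

- **Covariance inequality** (Hall and Heyde, 1980, Theorem A.5). If $U$ and $V$ are bounded functions of $(\varepsilon_s,\mathbf h_s)$ and $(\varepsilon_t,\mathbf h_t)$, respectively, and $s<t$, then $|\operatorname{Cov}(U,V)|\le4\alpha(t-s)\|U\|_\infty\|V\|_\infty$.
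- **Martingale central limit theorem** (McLeish, 1974, Theorem 2.3). If an MDA $d_{t,T}$ satisfies $\mathbb E\max d_{t,T}^2\to0$ and $\sum d_{t,T}^2\xrightarrow{P}\sigma^2$ for a constant $\sigma^2>0$, then $\sum d_{t,T}\xrightarrow{d}\mathcal N(0,\sigma^2)$.

Throughout, $C$ denotes a nonrandom constant that does not depend on time indices, $T$ or $\eta$. We take $T$ large enough that $\delta_T\le1$.

By (A6), $\kappa<\infty$. By dominated convergence, the increasing function
$$
\rho(\eta)=\sqrt\eta+\int K'(u)^2\min(1,\eta|u|)\,du
$$
tends to zero as $\eta\downarrow0$. Substituting $e=\eta u$, and using $f_t\le c$ and $|f_t(e)-f_t(0)|\le c\min(1,|e|)$, we get for $0<\eta\le1$
$$
m_\eta^2\le C/\eta,\qquad \mathbb E_t|m_\eta(\varepsilon_t)|\le C\rho(\eta),\qquad \big|\mathbb E_t[m_\eta(\varepsilon_t)^2]-\kappa f_t(0)\big|\le C\rho(\eta).\tag{S.1}
$$
In particular, $\mathbb E_t[m_\eta(\varepsilon_t)^2]\le C$.

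## S.1 Proofs

**Proof of Theorem 2.2.** Apply Lemma S.1 with $g=0$, $b=1$ and $u_t=\mathbf h_t\mathbb E_t[m_{\delta_T}(\varepsilon_t)]$. By (S.1), $T^{-1}\sum\mathbb E\|u_t\|^2\le C\rho(\delta_T)^2\to0$, which implies both conditions in (S.3). Hence $\widehat\Omega_T\xrightarrow{P}\Omega$ and $Z_T-T^{-1/2}\sum u_t\xrightarrow{d}\mathcal N(0,\Omega)$.

Since $K$ and $K'$ are integrable, $K$ vanishes at $\pm\infty$. Integration by parts and Taylor's theorem, with $\int K=1$, $\int uK=0$ and $|f_t'''|\le c$, give
$$
\mathbb E_t[m_\eta(\varepsilon_t)]=\eta^{3/2}\int K(u)f_t'(\eta u)\,du=\eta^{3/2}f_t'(0)+r_t,\qquad |r_t|\le C\eta^{7/2}.
$$
Therefore
$$
\mathbb E\Big\|T^{-1/2}\sum u_t-(T\delta_T^3)^{1/2}\,T^{-1}\sum f_t'(0)\mathbf h_t\Big\|\le C(T\delta_T^7)^{1/2}\to0,\tag{S.2}
$$
which proves the stated limit. If $X_t$ is the conditional mode, then $f_t$ is maximal at zero, so $f_t'(0)=0$. The $\chi^2_k$ limit follows from Slutsky's theorem. ∎

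**Proof of Theorem 3.2.** Apply Lemma S.1 with $g$ and $b$ as in (3.1). Conditions (A2) and (A) give the uniform integrability. Condition (D)(b) gives (S.3), because
$$
T^{-1}\mathbb E\max\|u_t\|^2\le\Big(\sum\mathbb E\|T^{-1/2}u_t\|^{2+\nu}\Big)^{2/(2+\nu)}\to0 .
$$
Hence $T^{-1/2}\sum\widehat\phi_t-R_T=T^{-1/2}\sum(\phi_t-u_t)\xrightarrow{d}\mathcal N(0,\Sigma)$. Next,
$$
\|\widehat\phi_t-\phi_t\|\le\|\widehat w-w\|\cdot\|\mathbf h_t\|\big(|\varepsilon_t|+1+|m_{\delta_T}(\varepsilon_t)|\big),
$$
and the factor multiplying $\|\widehat w-w\|$ is bounded in $L^2$. Thus $T^{-1}\sum\|\widehat\phi_t-\phi_t\|^2\xrightarrow{P}0$. By the Cauchy–Schwarz inequality, $\widehat\Sigma_T(\theta_0)$ has the same limit $\Sigma$ as $T^{-1}\sum\phi_t\phi_t^\top$. Slutsky's theorem gives the remaining claims. ∎

**Proof of Corollary 3.5.** (a) The case $\widehat w=w$ is immediate, and it shows that $T^{-1/2}\sum\phi_t=O_P(1)$. At the $j$th vertex, $\widehat\phi_t-\phi_t=(\widehat w_j/w_j-1)\phi_t$, so the second part of $R_T$ also vanishes.

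(b) With probability tending to one, all $\widehat w_j$ are positive. On this event choose $\widetilde\theta_T\in\Theta$ with coordinates proportional to $\theta_{0j}w_j/\widehat w_j$, and elsewhere put $\widetilde\theta_T=\theta_0$. Then $\widetilde\theta_T\xrightarrow{P}\theta_0$. On the event, $\widehat\phi_t(\widetilde\theta_T)$ is a positive multiple of $\phi_t$, with the same factor for all $t$. This factor cancels in $S_T$, so the case $\widehat w=w$ applies. ∎

## S.2 A Technical Lemma and Its Proof

**Lemma S.1.** *Let Assumption 2.1 hold. Define $\phi_t$ and $\Sigma_T$ by (3.1) and (3.2), for any Borel function $g$ and any $b\in\mathbb R$. Suppose that the $\|\mathbf h_t\|^2g(\varepsilon_t)^2$ are uniformly integrable and that $\Sigma_T$ has a positive definite limit $\Sigma$. Then $T^{-1}\sum\phi_t\phi_t^\top\xrightarrow{P}\Sigma$. If moreover $\phi_t-u_t$ is an MDA and*
$$
T^{-1}\sum\|u_t\|^2\xrightarrow{P}0,\qquad T^{-1}\mathbb E\max\|u_t\|^2\to0,\tag{S.3}
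$$
*then $T^{-1/2}\sum(\phi_t-u_t)\xrightarrow{d}\mathcal N(0,\Sigma)$.*

**Proof.** Fix a unit vector $\lambda\in\mathbb R^k$. Put $G_t=\lambda^\top\mathbf h_t\,g(\varepsilon_t)$ and $a_t=b\,\lambda^\top\mathbf h_t$, and define
$$
q_t(\eta)=\{G_t+a_tm_\eta(\varepsilon_t)\}^2,\qquad q_t=q_t(\delta_T),\qquad v_t=\mathbb E_t[G_t^2]+\kappa a_t^2f_t(0).
$$
Then $q_t=(\lambda^\top\phi_t)^2$ and $T^{-1}\sum\mathbb Ev_t=\lambda^\top\Sigma_T\lambda$. We claim that
$$
\mathbb E\Big|T^{-1}\sum(q_t-\mathbb Ev_t)\Big|\to0,\qquad T^{-1}\mathbb E\max q_t\to0.\tag{S.4}
$$

*Step 1: truncation.* Replace $G_t$ and $a_t$ by $G_t\mathbf 1\{|G_t|\le M\}$ and $a_t\mathbf 1\{|a_t|\le M\}$. By uniform integrability,
$$
\tau_M^2:=\sup_t\mathbb E\big[G_t^2\mathbf 1\{|G_t|>M\}+a_t^2\mathbf 1\{|a_t|>M\}\big]\to0\quad\text{as }M\to\infty.
$$
Since $a_t$ is $\mathcal F_t$-measurable and $\mathbb E_t[m_{\delta_T}(\varepsilon_t)^2]\le C$, the variable $G_t+a_tm_{\delta_T}(\varepsilon_t)$ is bounded in $L^2$, and truncation moves it by at most $C\tau_M$ in $L^2$. So $q_t$ moves by at most $C\tau_M$ in $L^1$, by Cauchy–Schwarz, and $\mathbb Ev_t$ moves by at most $C\tau_M^2$. These constants do not depend on $M$. It therefore suffices to prove (S.4) when $G_t$ and $a_t$ are bounded by $M$. In Step 2, $C$ may depend on $M$.

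*Step 2: exchanging the bandwidth.* Expanding the square and using (S.1) gives, for $0<\eta\le1$,
$$
0\le q_t(\eta)\le C/\eta,\qquad \big|\mathbb E_t[q_t(\eta)]-v_t\big|\le C\rho(\eta),\qquad 0\le v_t\le C.\tag{S.5}
$$
Hence $T^{-1}\max q_t\le C/(T\delta_T)\to0$ and $T^{-1}\sum(\mathbb Eq_t-\mathbb Ev_t)\to0$. It remains to bound the variance of $T^{-1}\sum q_t$.

By (S.5), $\mathbb Eq_t\le C$ and $\operatorname{Var}q_t\le(C/\delta_T)\mathbb Eq_t\le C/\delta_T$. Fix $\eta\in(0,1]$ and take $T$ so large that $\delta_T\le\eta$. For $s<t$ the variable $q_s$ is $\mathcal F_t$-measurable, so
$$
\operatorname{Cov}(q_s,q_t)=\operatorname{Cov}\big(q_s,q_t(\eta)\big)+\mathbb E\Big[(q_s-\mathbb Eq_s)\,\mathbb E_t\big[q_t-q_t(\eta)\big]\Big].
$$
By the covariance inequality, the first term is at most $C\alpha(t-s)/(\delta_T\eta)$ in absolute value. The second is at most $C\rho(\eta)$, because $\mathbb E_t[q_t]$ and $\mathbb E_t[q_t(\eta)]$ both lie within $C\rho(\eta)$ of $v_t$, and $\mathbb E|q_s-\mathbb Eq_s|\le C$. Summing over $s$ and $t$,
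$$
\operatorname{Var}\Big(T^{-1}\sum q_t\Big)\le\frac{C}{T\delta_T\,\eta}\Big(1+\sum_{j\ge1}\alpha(j)\Big)+C\rho(\eta).\tag{S.6}
$$
Letting $T\to\infty$ and then $\eta\downarrow0$ proves (S.4). Since $\lambda$ is arbitrary, $T^{-1}\sum\phi_t\phi_t^\top\xrightarrow{P}\Sigma$.

*Step 3: normality.* Return to the untruncated variables and put $d_t=T^{-1/2}\lambda^\top(\phi_t-u_t)$. By (S.3) and (S.4), $\mathbb E\max d_t^2\to0$. By the triangle inequality in $\mathbb R^T$,
$$
\Big|\Big(\sum d_t^2\Big)^{1/2}-\Big(T^{-1}\sum q_t\Big)^{1/2}\Big|\le\Big(T^{-1}\sum\|u_t\|^2\Big)^{1/2}\xrightarrow{P}0,
$$
so $\sum d_t^2\xrightarrow{P}\lambda^\top\Sigma\lambda>0$. The martingale central limit theorem and the Cramér–Wold device complete the proof. ∎
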